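# Candidate's formula from component-wise Metropolis output: a sharp dimension-free exponent for well-conditioned log-concave posteriors

Claude

*Autonomous unpublished manuscript*

Candidate's formula estimates a marginal likelihood from posterior draws and one evaluation of the unnormalized posterior. With $m$ independent draws in $p$ dimensions, the kernel version of Hsiao, Huang and Chang has mean square relative error $O(m^{-4/(4+p)})$. We show that the exponent need not decay with $p$ when the draws are the successive sweeps of a stationary component-wise random-walk Metropolis chain with uniform increments. We consider roughly centered posteriors whose negative log density has Hessian between $I/2$ and $2I$. Step size $m^{-4/9}$ gives error $O(m^{-1/9}\log^{11}m)$ in every fixed dimension, with a constant depending on $p$. For $p\ge100$, every one-evaluation estimate has worst-case error at least of order $m^{-1/9-85/p}$, at every step size in $(0,1]$. Thus $1/9$ is the largest exponent valid in all dimensions. The exponent again tends to zero with growing $p$ if the evaluation point is fixed in advance, or if every second sweep is discarded.

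Keywords: Candidate's formula, curse of dimensionality, marginal likelihood, Metropolis-within-Gibbs, minimax lower bound, thinning

## 1. Introduction

Let $f(y\mid\theta)$ be a likelihood and $\pi(\theta)$ a prior density on $R^p$. Bayesian model comparison rests on the normalizing constant $C=\int f(y\mid\theta)\pi(\theta)\,d\theta$. Candidate's formula (Besag 1989, Chib 1995) expresses it through a single ordinate of the posterior:

$$C=\frac{f(y\mid\theta)\pi(\theta)}{\pi(\theta\mid y)}.\tag{1}$$

Hsiao, Huang and Chang (2004) estimated the denominator by a kernel method, so that only the stored draws and one evaluation of the numerator are needed. They suggested spacing the Markov chain output until it is nearly independent, and obtained the mean square relative error $O(m^{-4/(4+p)})$. They also derived a best evaluation point from the posterior density and its Hessian.

The standard methods with better exponents use more information (see Llorente *et al.* 2023). Reciprocal importance sampling (Gelfand and Dey 1994), bridge sampling (Meng and Wong 1996) and the method of Chib and Jeliazkov (2001) need the likelihood at many points. Splitting the ordinate into low-dimensional conditional ordinates (Chib 1995) needs additional runs with some coordinates frozen. Recent lower bounds concern other forms of access, namely function queries (Ge, Lee and Lu 2020) or draws from a reference distribution with known density ratios (Block and Shetty 2026).

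For a single run and a single evaluation, dependence is usually regarded as a cost. Sköld and Roberts (2003) showed that Metropolis rejections inflate the variance of a kernel estimate. Yet a trajectory can be more useful than independent draws. This is known for learning graphical models from Glauber dynamics (Bresler, Gamarnik and Shah 2018). It is also known for the invariant density of a continuously observed diffusion (Dalalyan and Reiß 2007), although there the exponent still vanishes as the dimension grows.

In this article we find the best dimension-free exponent for (1) when the draws come from an ordinary component-wise Metropolis run. The repeated values in the run reveal the gradient of the log posterior along the path. Integrating this gradient carries one evaluation to the other visited points. For the lower bound we construct perturbations that change along the path while having almost no gradient on it. The idea comes from Whitney's (1935) function that is nonconstant on an arc of critical points.

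Section 2 gives the estimate and the two bounds. Section 3 compares them with what is possible at a fixed point or after thinning, and Section 4 concludes. The proofs are in the Appendix.

## 2. Candidate's method along a Metropolis path

### 2.1. *The approach*

Write $f(y\mid\theta)\pi(\theta)=e^{-V(\theta)}$ and $\pi_V=e^{-V}/C$. Let $\mathcal V$ be the class of functions satisfying

C1. $V$ is twice continuously differentiable and $\frac12I\le\nabla^2V\le2I$, and

C2. $\|\nabla V(0)\|\le1$.

These conditions describe a roughly standardized posterior. They leave the additive constant in $V$ free.

Fix a step size $\delta\in(0,1]$. An *update* of coordinate $j$ from $x$ proposes $x'=x+\delta Ue_j$, with $U$ uniform on $[-1,1]$, and accepts with probability $\min\{1,e^{V(x)-V(x')}\}$. A *sweep* updates coordinates $1,\dots,p$ in order. We observe $\theta^{(0)}\sim\pi_V$ and the states $\theta^{(1)},\dots,\theta^{(m)}$ after each sweep. Rejected proposals and values of $V$ are not recorded.

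A *one-evaluation estimate* chooses a point $\hat\theta$ from the record, receives $V(\hat\theta)$, and returns $\hat C>0$. It may be randomized. Its worst-case risk is

$$R(\hat C)=\sup_{V\in\mathcal V}E_V\big(C/\hat C-1\big)^2 .$$

For our estimate, put

$$\delta=m^{-4/9},\quad L=\lceil\log m\rceil,\quad n=\lceil m^{2/3}\rceil,\quad N=2nL^5,\quad B=\lfloor m/N\rfloor .$$

Consider a block $x=(x_0,\dots,x_N)$ of successive recorded states. For $0\le t\le N-n$, estimate $|\partial_jV(x_t)|$ by

$$A_j(t)=\frac4{n\delta}\,\#\{u:\ t<u\le t+n,\ x_{u,j}=x_{u-1,j}\}.$$

Convexity supplies the sign. Choose $s,t\in\{0,\dots,N-n\}$ to maximize

$$\tfrac12(x_{t,j}-x_{s,j})-2\|(x_t-x_s)_{-j}\|,\tag{2}$$

where the subscript $-j$ omits coordinate $j$, and set $G_j(x)=A_j(t)\operatorname{sign}\{A_j(t)-A_j(s)\}$. With $x^{\rm rev}$ denoting the reversed block, estimate $V(x_N)-V(x_0)$ by

$$D(x)=\tfrac12\{G(x)+G(x^{\rm rev})\}^T(x_N-x_0).$$

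Let $Z_b=\theta^{(bN)}$, and let $S_b$ be the sum of $D$ over the first $b$ blocks. Let $w$ be the uniform density on the unit ball, and $b_0$ the first $b\in\{1,\dots,B\}$ with $Z_b$ in that ball. Define

$$\hat\theta=Z_{b_0},\qquad \hat\pi=\frac1B\sum_{b=1}^Bw(Z_b)\exp\big([S_b-S_{b_0}]\big),\qquad \hat C=\frac{e^{-V(\hat\theta)}}{\hat\pi},\tag{3}$$

where $[\cdot]$ truncates to $[-4,4]$. If there is no such $b_0$, take $\hat\theta=0$ and $\hat\pi=1$. The average in (3) is that of Gelfand and Dey (1994), with the likelihood ratios reconstructed from the record.

### 2.2. *Theoretical results*

Throughout, $K$ and $c$ are positive constants depending only on $p$, and $m$ exceeds a threshold depending only on $p$.

**Theorem 1.** *For every $p\ge1$, the estimate* (3), *based on a stationary run with $\delta=m^{-4/9}$, satisfies*

$$R(\hat C)\le K\,m^{-1/9}(\log m)^{11}.$$

This improves on the order $m^{-4/(4+p)}$ for all $p\ge33$. Since $C/\hat C=\hat\pi/\pi_V(\hat\theta)$, it also gives a dimension-free exponent for estimating the density at a visited point, with no evaluation at all. The next theorem limits any further improvement.

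**Theorem 2.** *Let $p\ge100$. For every $\delta\in(0,1]$, possibly depending on $m$, every one-evaluation estimate satisfies*

$$R(\hat C)\ge c\,m^{-1/9-85/p}.$$

Let $R_m$ be the infimum of the risk over these step sizes and estimates. For $p\ge100$ the two theorems give

$$\frac19\le\liminf_{m\to\infty}\frac{\log(1/R_m)}{\log m}\le\limsup_{m\to\infty}\frac{\log(1/R_m)}{\log m}\le\frac19+\frac{85}p .$$

The optimal exponent therefore tends to $1/9$ as $p\to\infty$.

### 2.3. *Guidelines for interpretation*

1. *Origin of the exponent.* The following count is heuristic. The run covers diffusion time $T=m\delta^2$, so the average in (3) has variance about $1/T$. While the chain travels a distance $\ell$, it makes about $\ell^2/\delta$ rejections. The gradient error is then $\ell+\sqrt\delta/\ell$, which is smallest at $\ell=\delta^{1/4}$. Adding $T/\ell^2$ increments, each with error $\ell^2$, gives variance $T\sqrt\delta$. The two variances balance at $\delta=m^{-4/9}$.
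2. *Time reversal.* The increment errors must cancel for this count to hold. Averaging over the two directions of time in $D$ produces the cancellation. This is a discrete relative of the forward–backward decomposition of Lyons and Zheng (1988).
3. *Scope.* The theorems measure the information in the stored states for fixed $p$ and large $m$. The constants may grow rapidly with $p$. When the likelihood values computed during the run are still available, they should be used.

## 3. A comparison study

The estimate (3) departs from the usual practice in two ways: it evaluates at a visited point, and it keeps every sweep. We examine each in turn.

### 3.1. *Evaluation at a fixed point*

**Theorem 3.** *Let $p\ge1$, $\delta\in(0,1]$ and $\theta_0\in R^p$. Every one-evaluation estimate with $\hat\theta\equiv\theta_0$ satisfies $R(\hat C)\ge c\,m^{-4/(p+2)}$.*

The proof uses two functions $V$ that both equal $\|\theta\|^2/2$ near $\theta_0$. If $\theta_0=0$, it is the mode of both posteriors. If $\|\theta_0\|=1$, then for both it minimizes the criterion $|\det\nabla^2\pi_V|/\pi_V^{p+2}$ of Hsiao, Huang and Chang, since the determinant vanishes there. Hence being handed either kind of point does not remove the curse of dimensionality.

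### 3.2. *Thinned output*

**Theorem 4.** *Let $p\ge100$ and $\delta\in(0,1]$. Every one-evaluation estimate based only on $\theta^{(0)},\theta^{(2)},\theta^{(4)},\dots$ satisfies $R(\hat C)\ge c\,m^{-65/p}$.*

After this thinning a coordinate repeats with probability of order $\delta^2$ instead of $\delta$. Too few repeats remain to trace the gradient.

## 4. Concluding remarks

For the class and sampler considered here, one evaluation gives a dimension-free exponent, and the best such exponent is $1/9$. The gain comes from the repeated values that thinning is meant to remove.

The exact exponent for a given $p$ remains open. So does the case of a Metropolis chain that moves all coordinates at once. Its rejection rate reflects, to first order, only the length of the gradient, so our construction does not apply.

## Appendix of proofs

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $p$, and $L=\lceil\log m\rceil$. "With high probability" (w.h.p.) means with probability $1-O(m^{-4})$, uniformly in $V$ and $\delta$. Conditions C1 and C2 give

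$$e^{-2\|x\|^2}\lesssim\pi_V(x)\lesssim e^{-\|x\|^2/8}.\tag{4}$$

Let $Y_0,\dots,Y_{pm}$ be the states after individual updates. They can be read off from the recorded sweeps. Let $r_j(x)$ be the probability of rejecting an update of coordinate $j$ from $x$.

We use two standard martingale bounds (Freedman 1975). A martingale with increments bounded by $b$ and total conditional variance at most $v$ is w.h.p. $O(\sqrt{vL}+bL)$. A sum of adapted variables in $[0,b]$ is w.h.p. at most twice the sum of their conditional means plus $O(bL)$. By a union bound, both hold simultaneously over all stretches of consecutive updates. In applying them we set a summand to zero if the preceding state has norm above $L$.

**Lemma 1.** *For $V\in\mathcal V$ and $\delta\le1$,*

$$r_j(x)\asymp\min\{1,\delta(|\partial_jV(x)|+\delta)\},\qquad r_j(x)=\tfrac\delta4|\partial_jV(x)|+O\big(\delta^2(1+\|x\|)^2\big).\tag{5}$$

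*For any deterministic order of coordinates, w.h.p. the following hold for all $i$ and $k$: $\|Y_i\|\le L$; any $k$ consecutive updates contain $O(L(k\delta+1))$ rejections; and $\|Y_{i+k}-Y_i\|\lesssim L\delta\sqrt k$.*

**Proof:** A proposal changes $V$ by $\Delta V=\delta U\partial_jV(x)+\lambda\delta^2U^2$, with $\lambda\in[1/4,1]$. Since $r_j=E(1-e^{-\Delta V})_+$ and $EU_+=1/4$, (5) follows.

The bound on $\|Y_i\|$ follows from stationarity and (4). In the ball of radius $L$ we have $r_j\lesssim\delta L$, which bounds the rejection counts. The conditional mean of an increment has norm at most $\delta r_j$, so w.h.p. $\|Y_{i+k}-Y_i\|\lesssim L\delta\sqrt k+k\delta^2L$. This suffices when $k\delta^2\le1$. Otherwise use the bound $2L$. □

**Proof for Theorem 1:** Put $\ell=m^{-1/9}$, so that $\delta=\ell^4$ and $n\asymp\ell^{-6}$. Let $Q$ be the sweep kernel. Its adjoint $Q^*$ in $L^2(\pi_V)$ is the sweep in reverse order. Steps 1–3 treat the chain that alternates $Q$ and $Q^*$. For this chain a block has the same law as its reversal, because $N$ is even. Step 4 returns to the actual chain.

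*Step 1: one block.* By Lemma 1 and the martingale bound, w.h.p., for all $j$ and $t$,

$$\big|A_j(t)-|\partial_jV(x_t)|\big|\lesssim L\delta\sqrt n+\delta L^2+\frac{L\sqrt{n\delta}+L}{n\delta}.$$

The left side is therefore at most $\varepsilon=K\ell L$. Also, w.h.p. the block has diameter $d\lesssim\ell L^{7/2}$.

Split the first half of the block into $L^2$ stretches of $nL^3$ sweeps. Let $\Sigma$ be the sum of all proposed increments in one stretch. By the central limit theorem, the event

$$\Sigma_j\ge\ell L^{3/2},\qquad\|\Sigma_{-j}\|\le\ell L^{3/2}/8$$

has probability at least $c$. These events are independent across stretches, so w.h.p. one occurs. By Lemma 1 the actual displacement differs from $\Sigma$ by $O(\ell^2L^4)$. Hence the maximum of (2) exceeds $2\varepsilon$.

For the maximizing pair write $v_s=\partial_jV(x_s)$ and $v_t=\partial_jV(x_t)$. By C1, $v_t-v_s$ is at least the positive quantity (2). If $v_s\ge0$ or $v_t\le0$, the sign in $G_j$ is therefore correct, and $|G_j-v_t|\le\varepsilon$. Otherwise $0<v_t<v_t-v_s\le2d$, and $|G_j-v_t|\le4d+\varepsilon$. The same bounds hold w.h.p. for the reversed block. Thus the error

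$$e(x)=D(x)-\{V(x_N)-V(x_0)\}$$

is w.h.p. $O(\ell^2L^7)$. Always $|D|\lesssim m$, and $V(x_N)-V(x_0)$ has bounded fourth moment. It follows that $Ee^2\lesssim\ell^4L^{14}$.

*Step 2: cancellation.* Let $e_b$ be the error of block $b$, and $\varphi(z)=E(e_1\mid Z_0=z)$. Since $e(x^{\rm rev})=-e(x)$, we have $E(e_1\mid Z_1=z)=-\varphi(z)$. The operator $P=QQ^*$ is positive semidefinite, so for $b<b'$,

$$E\,e_be_{b'}=-\langle\varphi,P^{(b'-b-1)N/2}\varphi\rangle_{\pi_V}\le0 .$$

Every sum of $k$ consecutive errors thus has second moment at most $kEe^2$. Under this condition the Rademacher–Menshov inequality (Serfling 1970) gives

$$E\max_{b\le B}(e_1+\dots+e_b)^2\le(\log_22B)^2B\,Ee^2\lesssim\ell L^{11}.\tag{6}$$

*Step 3: the average.* We use the following consequence of Andrieu *et al.* (2024, Lemma 5 and Corollary 16) and the isoperimetric inequality of Bakry and Ledoux (1996). Suppose C1 holds and a $\pi_V$-reversible kernel satisfies $\|P(x,\cdot)-P(x',\cdot)\|_{TV}\le1-\epsilon$ whenever $\|x-x'\|\le\rho$, where $\rho\le1$. Then its right spectral gap is at least $c\epsilon^2\rho^2$.

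Given $x$, choose signs $\sigma_j$ with $\sigma_j\partial_jV(x)\le0$, and consider the box of points $z$ with $\sigma_j(z_j-x_j)\in[\delta/3,2\delta/3]$ for all $j$. From any $x'$ within $\delta/3$ of $x$, one sweep can reach $z$ by moves that each raise $V$ by at most $O(\delta^2)$. So $Q(x',\cdot)$ has a component with density $\gtrsim\delta^{-p}$ on this box. The condition therefore holds for $Q$, and hence for $P$, with $\rho=\delta/3$ and $\epsilon=c$. The gap of $P$ is $\gtrsim\delta^2$.

The function $w/\pi_V$ is bounded and has mean one. Its average $\bar F$ over $Z_1,\dots,Z_B$ thus satisfies $E(\bar F-1)^2\lesssim(BN\delta^2)^{-1}\lesssim\ell$. On the unit ball $V$ oscillates by at most 4, and $\pi_V\asymp1$. Consequently the loss is bounded, and

$$|C/\hat C-1|\lesssim|\bar F-1|+\max_{b\le B}|e_1+\dots+e_b|.$$

This also holds when $b_0$ does not exist, since then $\bar F=0$. By (6), the risk under the alternating chain is $O(\ell L^{11})$.

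*Step 4: the order of the scan.* For each coordinate take as reference measure the point mass at $x_j$ plus the proposal law. The densities of $Q(x,\cdot)$ and $Q^*(x,\cdot)$ are then products of one acceptance or rejection probability per coordinate. Corresponding factors are computed at points $O(\delta)$ apart, so the increments $\Delta V$ in them differ by $O(\delta^2)$.

Acceptance factors therefore have log ratio $O(\delta^2)$. Rejection factors differ by $O(\delta^2)$, and by (5) both are comparable to $r_j(x)\gtrsim\delta^2$. The log likelihood ratio is thus bounded, with second moment $\lesssim\delta^4\sum_j1/r_j(x)$. The Kullback–Leibler divergence obeys the same bound.

By (4) and $\partial_j^2V\ge1/2$, the variable $\partial_jV$ has a bounded density under $\pi_V$. Hence $\int\pi_V/r_j\lesssim L/\delta$. By the chain rule, the divergence between the two whole runs is $O(m\delta^3L)=O(m^{-1/3}L)$.

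This also bounds their squared Hellinger distance. The $L^2$ norms of a bounded variable under two laws differ by at most its supremum times their Hellinger distance. Applying this to $C/\hat C-1$ completes the proof. □

Theorems 2 and 4 need three more lemmas. Until the end of the proof of Theorem 2, and again for Theorem 4, let $p\ge100$ and

$$\eta=m^{-5/p},\qquad T=m^{1/9},\qquad\ell=\max(1/T,\delta).$$

Note that $\eta^{-2}=o(T)$. Call a function *symmetric* if it is even in each coordinate. Let $j(i)$ be the coordinate of update $i$, and put $u_i=|Y_{i-1,j(i)}|$. Let $\Gamma_i$ be the union of the images of the segment $Y_{i-1}+[-\delta,\delta]e_{j(i)}$ under all changes of coordinate signs. The notation "dist" and the word "within" refer to the maximum norm.

**Lemma 2.** *Uniformly over $\delta\le1$ and symmetric $V\in\mathcal V$, with probability tending to one:*

(a) *$\operatorname{dist}(\Gamma_i,\Gamma_{i'})>\eta^2\min(1,\delta|i-i'|^{1/2})$ whenever $|i-i'|\ge\eta^{-2}$;*

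(b) *for every stretch $I$ of at most $5T/\delta^2$ consecutive updates,*

$$\sum_{i\in I,\ i\text{ rejected}}(\ell+u_i)^{-2}\lesssim TL^2/\delta .$$

**Proof:** (a) Fix $i-i'=k\ge\eta^{-2}$ and put $d=\min(1,\delta\sqrt k)$. Failure means that, in $p-2$ specified coordinates, $Y_{i-1}$ is within $\eta^2d$ of a sign image of $Y_{i'-1}$.

Suppose first that $\delta\le\eta$. Then $\delta\le\eta d$, and $k'=\lceil\eta d^2/\delta^2\rceil$ satisfies $1/\eta\le k'\le k$. On the event of Lemma 1, $Y_{i-1}-Y_{i-1-k'}$ differs from the sum of the $k'$ proposed increments by $O(L\eta d)$. That sum is independent of the earlier states. Its coordinates are independent, with densities $O(1/(\delta\sqrt{k'}))=O(1/(\sqrt\eta\,d))$. Failure on this event therefore has probability $O((L\sqrt\eta)^{p-2})$.

Suppose next that $\delta>\eta$. Each update is accepted with conditional probability at least $1/(2e)$. So w.h.p., for all such $i$, each coordinate of $Y_{i-1}$ equals one of its last $L^2$ proposed values. These are all proposed after $Y_{i'-1}$ is determined. Each falls in a given interval of length $2\eta^2d$ with conditional probability at most $\eta$. Failure on this event has probability $O((L^2\eta)^{p-2})$.

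Both bounds are $o(m^{-2})$, so we may sum over all pairs.

(b) Let $\Phi(0)=\Phi'(0)=0$ and $\Phi''(u)=1/(\ell+|u|)$, and put $\Psi(x)=\sum_j\Phi(x_j)$. On the ball of radius $L+1$ we have $\|\nabla\Psi\|\lesssim L$ and $0\le\Psi\lesssim L^2$. Comparing an update with its proposal gives, for $\|Y_{i-1}\|\le L$,

$$E\{\Psi(Y_i)-\Psi(Y_{i-1})\mid Y_{i-1}\}\ge\frac{\delta^2}{12(\ell+u_i)}-K\delta^2L^2 .$$

The martingale part over $I$ is w.h.p. $O(L^2\sqrt T)$. Summing yields $\sum_{i\in I}(\ell+u_i)^{-1}\lesssim TL^2/\delta^2$.

By symmetry, $|\partial_jV(x)|\le2|x_j|$, so update $i$ is rejected with probability $O(\delta(\ell+u_i))$. The conditional means of the terms in (b) therefore total $O(TL^2/\delta)$. Each term is at most $\ell^{-2}\le T/\delta$, and the second martingale bound applies. □

**Lemma 3.** *Let $V$ and $V\pm g$ be symmetric members of $\mathcal V$, and consider an update of coordinate $j$ from $x$. The acceptance probabilities of any proposal satisfy $\alpha_{V+g}\alpha_{V-g}=\alpha_V^2$. Suppose also that $|\partial_jg|\le\epsilon|\partial_jV|$, with $\epsilon\le1$, at all possible proposals $x'$ with $|x'_j|\ge|x_j|$. Then the rejection probabilities satisfy $r_{V+g}r_{V-g}\ge(1-\epsilon^2)r_V^2$.*

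**Proof:** A proposal raises any of the three functions exactly when $|x'_j|>|x_j|$. This gives the first claim. For such a proposal, let $v>0$ and $v'$ be the increments of $V$ and $g$. By symmetry and integration, $|v'|\le\epsilon v$. Hence

$$(1-e^{-v-v'})(1-e^{-v+v'})=(1-e^{-v})^2\Big\{1-\frac{\sinh^2(v'/2)}{\sinh^2(v/2)}\Big\}\ge(1-\epsilon^2)(1-e^{-v})^2 .$$

Take square roots, integrate over the proposal, and apply the Cauchy–Schwarz inequality. □

We now define a prior on $\mathcal V$. Let $\beta$ be the centered tensor-product cubic B-spline. It is nonnegative, twice continuously differentiable and supported on $[-2,2]^p$, and its integer translates sum to one. Put $h_k=2^{-k}\eta^2/16$ for $0\le k\le k_1$, where $\ell\le2^{-k_1}<2\ell$. The *nodes* of level $k$ are the points $h_kz$, $z\in\mathbb Z^p$, with splines $\beta_{k,z}(x)=\beta(x/h_k-z)$.

By the two-scale relation, a spline series of level $k-1$ can be rewritten at level $k$. Each new coefficient is a convex combination of old coefficients at nodes within $2h_k$.

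Let $\psi$ be a smooth radial function with values in $[0,1]$ and bounded second derivatives, equal to 0 for $\|x\|\le L+2$ and to 1 for $\|x\|\ge L+3$. Writing $|z|=(|z_1|,\dots,|z_p|)$, set

$$V_\xi(x)=\frac{\|x\|^2}2+\xi_*+L^{-3}\Big\{\xi_\infty\psi(x)+\sum_{k=0}^{k_1}h_k^2\sum_{\|h_kz\|_\infty\le2L}\xi_{k,|z|}\,\beta_{k,z}(x)\Big\}.$$

If $\|\xi\|_\infty\le2L$, then $V_\xi$ is symmetric with Hessian $I+O(1/L)$, so it belongs to $\mathcal V$. Give $\xi$ the standard normal law conditioned on this cube. Its dimension is polynomial in $m$, so $\|\xi\|_\infty\le L$ with probability tending to one. Call $g$ a *unit shift* if $g=V_\zeta-V_0$ for some $\zeta$ of Euclidean norm at most 1.

Let $\Lambda_V(\omega)$ be the density of the record $\omega$, thinned or not, with respect to a measure free of $V$.

**Lemma 4.** *Fix a nonrandomized one-evaluation estimate and $a\in(0,0.1]$. Let $\Omega$ be a set of records with probability at least $1/2$ under every symmetric $V\in\mathcal V$. Suppose each $\omega\in\Omega$ is measurably assigned a unit shift $g$ such that*

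(i) *$0\le g\le a$, $g(\hat\theta)\ge0.9a$, and $\pi_V(g>0)\le0.1$ for all $V\in\mathcal V$;*

(ii) *$\Lambda_{V+g}(\omega)\Lambda_{V-g}(\omega)\ge\frac12\Lambda_V(\omega)^2$ whenever $V$ and $V\pm g$ are symmetric members of $\mathcal V$.*

*Then the Bayes risk is at least $ca^2$.*

**Proof:** Let $\zeta$ be the coefficient vector of $g-g(\hat\theta)$, so $\|\zeta\|\le2$. For fixed $\omega$, replacing $\xi$ by $\xi\pm\zeta$ leaves $V(\hat\theta)$, and hence $\hat C$, unchanged. It changes $\log C$ by $\pm g(\hat\theta)+\log\int e^{\mp g}\pi_V$. By (i), this has absolute value at least $0.7a$.

Call $(\xi,\omega)$ a success if $|\log(C/\hat C)|<a/3$. Both translates of a success are then failures. Let $\rho$ be the joint density of $(\xi,\omega)$. For $\|\xi\|_\infty\le L$ and $\omega\in\Omega$, condition (ii) and the normal prior give

$$\rho(\xi+\zeta,\omega)\,\rho(\xi-\zeta,\omega)\ge\tfrac12e^{-4}\rho(\xi,\omega)^2 .$$

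Hence $\rho(\xi+\zeta,\omega)+\rho(\xi-\zeta,\omega)\ge c\rho(\xi,\omega)$. Integrate over the successes in this set, first in $\xi$. Since $\zeta$ depends only on $\omega$,

$$2\Pr(\text{failure})\ge c\{1/2-o(1)-\Pr(\text{failure})\}.$$

So failure has probability bounded below, and every failure has loss $\gtrsim a^2$. □

Three observations apply to both uses of this lemma.

First, randomized estimates are covered by conditioning on their random seed.

Second, the initial state costs at most a factor $e^{-a}$ in (ii), since $\pi_{V+g}\pi_{V-g}\ge e^{-a}\pi_V^2$.

Third, we shall have $aL^3\to0$, and on $\Omega$ the transition factors will involve $V$ only in the ball of radius $L+2$. If $\|\hat\theta\|>L+3$, then $g=a\psi$ meets all the conditions. We may thus assume $\|\hat\theta\|\le L+3$.

**Proof for Theorem 2:** Take $a^2=\eta^{17}/T=m^{-1/9-85/p}$. Let $\Omega$ be the set of records satisfying the conclusions of Lemmas 1 and 2, and fix $\omega\in\Omega$.

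*Step 1: values along the path.* Let $\Gamma_0$ be the set of sign images of $\hat\theta$, and let $\Gamma_{i_0}$, $i_0\ge1$, be nearest to $\hat\theta$. Put $\tau_i=\delta^2i$ for $i\ge1$ and $\tau_0=\tau_{i_0}$. For all $i,i'\ge0$ and $0\le k\le k_1$,

$$\operatorname{dist}(\Gamma_i,\Gamma_{i'})\le8h_k\quad\Longrightarrow\quad|\tau_i-\tau_{i'}|\le\eta^{-2}4^{-k}.\tag{7}$$

Indeed, replacing an index 0 by $i_0$ at most doubles the distance, to $\eta^22^{-k}$. Then (7) follows from Lemma 2(a) and $\delta\le2^{-k}$.

Call the run *short* if $pm\delta^2\le T$. Set $\chi_i=a$ for a short run, and otherwise

$$\chi_i=a\,(1-|\tau_i-\tau_0|/T)_+ .$$

With $\gamma=256a\eta^{-6}/T$, (7) gives

$$\operatorname{dist}(\Gamma_i,\Gamma_{i'})\le8h_k\quad\Longrightarrow\quad|\chi_i-\chi_{i'}|\le\gamma h_k^2 .\tag{8}$$

Let $I=\{i\ge1:|\tau_i-\tau_0|\le2T\}$, a stretch of at most $5T/\delta^2$ updates. If $i\notin I\cup\{0\}$, then both values in (8) are zero, because $\eta^{-2}\le T$.

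*Step 2: extension to $R^p$.* Call a node of level $k$ *active* if it is within $2h_k$ of some $\Gamma_i$. Its *label* is $\chi_i$ for the least such $i$. Start with $g_{-1}=0$. To obtain $g_k$, rewrite $g_{k-1}$ at level $k$ and replace the coefficient at each active node by its label. Put $g=g_{k_1}$.

The construction is invariant under sign changes, and all active nodes lie in $[-2L,2L]^p$. All coefficients stay in $[0,a]$, so $0\le g\le a$.

Write $g_k-g_{k-1}=\sum_zd_{k,z}\beta_{k,z}$. Clearly $|d_{0,z}|\le a$. For $k\ge1$, consider an active node labeled from $\Gamma_i$. The old nodes contributing to its coefficient are within $4h_k=2h_{k-1}$ of $\Gamma_i$. They are therefore active, and labeled from sets within $8h_k$ of $\Gamma_i$. By (8), $|d_{k,z}|\le\gamma h_k^2$. At every level, $d_{k,z}=0$ unless $i\in I\cup\{0\}$.

*Step 3: size of the shift.* The union of the $\Gamma_i$, $i\in I\cup\{0\}$, is covered by $O(TL^2h_k^{-2})$ cubes of side $h_k$. To see this when $h_k\ge L\delta$, cut $I$ into stretches of $\lfloor h_k^2/(L\delta)^2\rfloor$ updates. By Lemma 1 the segments of each stretch span a set of diameter $O(h_k)$. When $h_k<L\delta$, cover each $\Gamma_i$ separately by $O(1+\delta/h_k)=O(L^2\delta^2/h_k^2)$ cubes.

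The coefficients of $g$ in the prior are $L^3d_{k,z}/h_k^2$. The sum of their squares is therefore at most a constant times

$$L^8T\big(a^2h_0^{-6}+\gamma^2h_{k_1}^{-2}\big)\lesssim L^8a^2\eta^{-16}T=L^8\eta\to0,$$

where we used $h_{k_1}\gtrsim\eta^2/T$. Hence $g$ is a unit shift. The same covering shows that its support has volume $O(TL^2h_0^{p-2})=o(1)$, so $\pi_V(g>0)\le0.1$.

*Step 4: flatness on the path.* Put $h=h_{k_1}\le\ell$ and let $x\in\Gamma_i$. All nodes of level $k_1$ within $2h$ of $x$ are active, with labels differing from $\chi_i$ by at most $\gamma h^2$. Since the splines sum to one,

$$|g(x)-\chi_i|\le\gamma h^2,\qquad|\partial_jg(x)|\lesssim\gamma h,\qquad|\partial_j^2g(x)|\lesssim\gamma .$$

The first bound gives $g(\hat\theta)\ge a(1-\eta^{-2}/T)$, which completes (i).

If $0<|x_j|<h$, no further spline contributes as $x_j$ is moved to zero. So the bound on $\partial_j^2g$ persists along that move, and by symmetry $\partial_jg=0$ at its end. Therefore

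$$|\partial_jg(x)|\lesssim\gamma\min(\ell,|x_j|),\qquad x\in\Gamma_i .\tag{9}$$

*Step 5: the likelihood.* If the run is short, or if $i\notin I$, then $g$ is constant on $\Gamma_i$ and update $i$ is unaffected. It remains to treat $i\in I$ for a run that is not short. In that case $\delta\gtrsim T^{-4}$, so $\ell^2/\delta\lesssim T^2$.

A symmetric $V\in\mathcal V$ has $|\partial_jV(x)|\ge|x_j|/2$. By (9), Lemma 3 applies to update $i$ with $\epsilon_i=K\gamma\ell/(\ell+u_i)=o(1)$. Lemma 2(b) gives

$$\sum_{i\in I,\ i\text{ rejected}}\epsilon_i^2\lesssim\frac{\gamma^2\ell^2TL^2}{\delta}\lesssim a^2\eta^{-12}TL^2=\eta^5L^2\to0 .$$

The density $\Lambda_V$ is the initial density times one acceptance or rejection probability per update. Hence $\Lambda_{V+g}\Lambda_{V-g}\ge(1-o(1))\Lambda_V^2$. This is (ii), and Lemma 4 gives the theorem. □

**Proof for Theorem 3:** Let $\phi$ be smooth, with values in $[0,1]$, supported in the unit ball and equal to 1 near the origin. Put $h=m^{-1/(p+2)}$ and $g(x)=c_0h^2\phi((x-\theta_0)/h)$. For small $c_0$, both $V=\|x\|^2/2$ and $V'=V+g-c_0h^2$ lie in $\mathcal V$. They agree near $\theta_0$, and their log normalizing constants differ by $c_0h^2(1+o(1))$.

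For one update from $x$, let $\Delta g=g(x+\delta Ue_j)-g(x)$. The two acceptance probabilities have ratio $1+O(|\Delta g|)$. The chi-square divergence between the two transition laws is therefore

$$\lesssim E(\Delta g)^2/r_j(x)\lesssim\delta^{-2}E(\Delta g)^2 .$$

Moreover $\pi_{V'}\lesssim1$, and

$$\int E(\Delta g)^2\,dx\le\delta^2\int(\partial_jg)^2\lesssim c_0^2\delta^2h^{p+2}.$$

The initial state contributes $O(c_0^2h^{p+4})$. The Kullback–Leibler divergence between the two runs is thus $O(c_0^2mh^{p+2})=O(c_0^2)$.

For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/2$. The evaluation is the same under both. Under one of them, therefore, $|\log(C/\hat C)|\ge c_0h^2/3$ with probability at least $1/4$. The risk is $\gtrsim h^4$. □

**Proof for Theorem 4:** We apply Lemma 4 with $a^2=\eta^{13}=m^{-65/p}$. Let $g=a\sum\beta_{0,z}$, summed over the nodes within $2h_0$ of a sign image of $\hat\theta$. Then $g(\hat\theta)=a$, and $g$ vanishes farther than $4h_0$ from these images. It is a unit shift satisfying (i).

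By symmetry and $\|\nabla^2g\|\lesssim a\eta^{-4}$, we have everywhere

$$|\partial_jg|\le\epsilon\min(1,|\partial_jV|),\qquad\text{with }\epsilon^2\asymp\eta^5 .$$

By Lemma 2(a), the updates with $\Gamma_i$ within $8h_0$ of any given point have indices differing by at most $\max(\eta^{-2},\delta^{-2})$.

If $\delta>h_0$, give the estimate the unthinned record, with $\Omega$ as before. Only $O(\eta^{-4})$ updates are affected by $g$. Since $\eta^{-4}\epsilon^2\to0$, Lemma 3 gives (ii).

Now let $\delta\le h_0$. Let $\Omega$ consist of the thinned records with the following properties:

- All states have norm at most $L$.
- For every point, the transitions starting within $8h_0$ of its sign images lie in one stretch of at most $\delta^{-2}+1$ transitions.
- In every stretch of that length, at most $KL^2$ transitions leave some coordinate unchanged.

The first two hold with probability tending to one by Lemmas 1 and 2. The third holds w.h.p., because a double rejection has conditional probability $O(\delta^2L^2)$. Only transitions in one such stretch are affected by $g$.

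For $|s|\le1$, let $J_s$ be the two-sweep transition density from $x$ to $x'$ under $V+sg$. The reference measure in coordinate $j$ is Lebesgue measure plus the point mass at $x_j$. Then $J_s=\int F_s\,d\nu$, where $F_s$ is a product of $2p$ acceptance or rejection probabilities. The measure $\nu=\bigotimes_j\nu_j$ is on the hidden intermediate state and is free of $V$ and $s$.

If $x'_j=x_j$, then $\nu_j$ is a unit mass at $x_j$. Otherwise, with $\kappa$ the uniform density on $[-\delta,\delta]$, it has density $\kappa(z-x_j)\kappa(x'_j-z)$ and an atom of mass $\kappa(x'_j-x_j)$ at each of $x_j$ and $x'_j$.

For every transition, Lemma 3 and the Cauchy–Schwarz inequality give

$$J_1J_{-1}\ge(1-\epsilon^2)^{2p}J_0^2 .$$

A better bound holds when all coordinates change. Since $\kappa*\kappa\ge\kappa/2$, histories without a rejection carry at least $5^{-p}$ of the total mass $|\nu|$. On these histories $F_s\gtrsim1$, because $\delta L\to0$. Hence $J_s\gtrsim|\nu|$.

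The set of uphill proposals does not depend on $s$. Each factor of $F_s$ is therefore smooth in $s$, with first derivative $O(\delta\epsilon)$ and second derivative $O(\delta^2\epsilon^2)$. Thus $|\partial_s^2\log J_s|\lesssim\delta^2\epsilon^2$.

Multiplying over the affected transitions gives

$$\Lambda_{V+g}\Lambda_{V-g}\ge\exp\{-a-K\epsilon^2(1+L^2)\}\,\Lambda_V^2 .$$

This is (ii), and Lemma 4 completes the proof. □
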